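# The Worst-Case Cost of Separating Defects from Waves on a Square Plate, With Applications to Structural Health Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the localization of $s$ defective pixels from $T$ noisy frames of a wavefield recorded at $N$ pixels of a square plate. The wavefield is an arbitrary superposition of undamped cosine modes of an *unknown* homogeneous isotropic medium. We assume finitely many dispersion branches, group velocities bounded away from zero, no temporal aliasing, and spatial oversampling by a sufficiently large constant. The wavefield need not be sparse, and only the noise is random. We show that deleting any $s\le(1-\epsilon)N$ pixels amplifies errors by at most $e^{C(1+\Phi)}$, where
$$\Phi=\min\{\sqrt s,\ s^2/T^3+s^2/(NT)\},$$
and that flexural waves attain this bound up to constants. Consequently, for $N^{1/2+\chi}\le T\le N^{1-\chi}$, any $c\sqrt{NT\log N}$ defects can be located exactly at amplitudes below the noise level, whereas $C\sqrt{NT\log N}$ defects can defeat every method at a prescribed polynomial signal to noise ratio. The estimator behind this result is not computationally efficient. For a known medium, we give an efficient one for $s\le c\min\{T^{3/2},\sqrt{NT},N\}$, at a defect strength independent of $s$. The main tool is a new uncertainty principle for trigonometric polynomials whose frequencies lie in a few rings.

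**Index Terms.** Anomaly detection, demixing, group sparsity, non-destructive evaluation, support recovery, uncertainty principles.

## I. Introduction

A scanning laser vibrometer records the motion of a vibrating structure at many surface points and time instants. A basic model for such data is
$$Y=U+A+W\in\mathbb R^{N\times T},\tag{1}$$
where rows correspond to pixels and columns to frames. Here $U$ is the wavefield of the undamaged medium, $A$ has nonzero rows only at defective pixels, and $W$ has independent $\mathcal N(0,\sigma^2)$ entries. The goal is to find the nonzero rows of $A$ with no baseline measurement, and preferably with no knowledge of the material.

Kadkhodaie Elyaderani, Jain, Druce, Gonella and Haupt [1] asked how the number of defects trades off against their strength in this problem. They modeled $U$ as sparse in the discrete cosine transform (DCT) basis and analyzed the group Lasso. For single-pixel defects, their guarantee allows on the order of $N/(T\log(NT))$ active modes and defects together. It requires a strength that grows at least as the square root of that number. The active modes and defects must be drawn uniformly at random, with independent random directions.

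Physical data are not of this kind. A wave packet occupies many adjacent modes with coherent phases, and cracks and corrosion occupy contiguous regions. One also expects a longer record to reveal more defects, because waves move and defects do not. We show that this last fact can replace both sparsity and randomness, and we determine the worst-case tradeoff that results.

### A. Prior Work and Our Contributions

Deterministic guarantees for separating $s$ spikes from $k$ arbitrary sinusoids require $sk\lesssim N$ [2], [3]. For a wavefield with $k\asymp N$ modes, they allow only a bounded number of defects. The analyses in [1], [4], [5], [6] pass this square root bottleneck by randomizing the signal. A low rank plus outlier approach to wavefield data appears in [7].

Our analysis is closer to work on the two-dimensional torus. Zygmund [8] proved a uniform $L^4$ bound for functions whose frequencies lie on one circle. Nazarov [9] gave lower bounds on arbitrary measurable sets, both for polynomials with few terms and for lacunary series. For rings of positive width, $L^p$ bounds are studied in [10]. Such bounds identify when a function can begin to concentrate on a set, but not how small it can be elsewhere. Related vanishing and uniqueness questions are treated in [11], [12].

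Burq and Zworski [13] proved that Schrödinger waves on this torus are observable from every set of positive measure; see also [14]. Their constant comes from a compactness argument and depends on the set. The quantitative results in [15], [16] concern open sets. To our knowledge, none of these works gives the dependence on the size of an arbitrary set and on the recording time that our problem requires, or allows an unknown dispersion relation.

Our contributions are as follows. The last three hold under the wave model of Section III-A, which assumes an undamped isotropic medium and a sufficiently oversampled square plate.

- We prove an uncertainty principle for spectra in a bounded number of rings and for arbitrary exceptional sets (Theorem 1).
- We determine the worst-case noise amplification, up to constants in the exponent, for all $T$ and all $s\le(1-\epsilon)N$ (Theorem 2). The upper bound allows an unknown medium. The lower bound holds for a known thin plate.
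- We deduce upper and lower bounds on the defect strength needed for exact localization (Theorem 3). For $T\ge N$, almost half of the pixels may be defective. These are statistical limits, with no claim on running time.
- For a known medium and $s\le c\min\{T^{3/2},\sqrt{NT},N\}$, we give a polynomial-time method that needs only strength $C\sigma\sqrt{T+\log N}$ (Theorem 4).

Several ingredients are borrowed. Bourgain and Rudnick [17] used complex translations to isolate caps of frequencies. Lemma 3 follows the $L^4$ arguments of Zygmund [8] and Córdoba [18]. Lemma 5 is a quantitative form of the translation argument of Amrein and Berthier [19], and small translations are also central in [9]. The two estimators are modeled on the Dantzig selector [20] and on iterative hard thresholding [21].

### B. Notation and Organization

We write $e(t)=e^{2\pi it}$ and $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $L^2(\mathbb T^2)$ norm, and $|E|$ denotes measure or cardinality. The *spectrum* of $f$ is the support of $\hat f$. For a matrix $Z$, row $x$ is $Z_x$, and $Z_E$ is obtained by setting the rows outside $E$ to zero.

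Positive constants $c,C$ may change between occurrences. In Theorem 1 and Lemmata 1–5 they depend only on $B$ and $\epsilon$. In the application they depend only on the fixed parameters $b,v,\beta,\epsilon$, and $N$ is assumed to exceed a constant depending on those parameters.

Section II states the uncertainty principle, and Section III states its consequences for defect localization. Sections IV and V contain the proofs, and Section VI concludes. The lemmata are proved in the Appendix.

## II. Main Theoretical Results

**Definition 1.** Let $0<\delta\le\lambda$. A *$(B,\lambda,\delta)$ ring space* consists of all trigonometric polynomials on $\mathbb T^2$ with spectrum in
$$\bigcup_{j=1}^B\{\xi\in\mathbb Z^2:\ r_j-\delta\le|\xi|\le r_j\},$$
for some fixed radii $r_j\in[\delta,\lambda]$.

Let $\mathcal G_M$ be the set of centers of the $M^2$ pixels of side $1/M$ that tile $\mathbb T^2$. For $S\subset\mathcal G_M$, put $\|f\|_S^2=M^{-2}\sum_{y\in S}|f(y)|^2$.

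**Theorem 1.** *Let $f$ belong to a $(B,\lambda,\delta)$ ring space, let $\epsilon>0$ and $0<\rho\le1-\epsilon$, and define*
$$X=\rho\sqrt{\lambda\delta},\qquad K=1+X+\sqrt{X\delta}.$$
*There are constants $C$ and $\beta_0\in(0,1/8]$, depending only on $B$ and $\epsilon$, for which the following hold.*

1. *For every measurable $E\subset\mathbb T^2$ with $|E|\le\rho$, we have $\|f\|\le e^{CK}\|f\|_{L^2(E^c)}$.*
2. *If $1\le\lambda\le\beta_0M$, then for every $S\subset\mathcal G_M$ with $|S|\le\rho M^2$, we have $\|f\|\le e^{CK}\|f\|_{\mathcal G_M\setminus S}$.*

A ring typically holds about $\lambda\delta$ frequencies, so a bound based on the number of terms would have an exponent of order $\rho\lambda\delta$. For thin rings, Theorem 1 replaces the number of terms by its square root. It has no prefactor depending on $\lambda$, and the rings may be arbitrarily close to each other. The latter feature is what lets us compare two unknown media.

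One consequence is a quantitative form of the observability inequality for measurable sets in [13].

**Corollary 1.** *Let $O\subset\mathbb T^2$ have measure at least $\epsilon>0$. For all $0<\tau\le1$ and $u_0\in L^2(\mathbb T^2)$,*
$$\|u_0\|^2\le e^{C/\tau}\int_0^\tau\|e^{it\Delta}u_0\|_{L^2(O)}^2\,dt,$$
*where $C$ depends only on $\epsilon$.*

## III. Application: Structural Anomaly Detection

### A. Approach

The pixels are $x\in\{0,\dots,n-1\}^2$, with $N=n^2$, and the frames are $t=0,\dots,T-1$. The DCT modes are
$$\psi_\xi(x)=\cos\frac{\pi\xi_1(x_1+1/2)}{n}\,\cos\frac{\pi\xi_2(x_2+1/2)}{n},\qquad \xi\in\mathbb Z_{\ge0}^2.$$

Fix an integer $b\ge1$ and numbers $v\in(0,1]$ and $\epsilon\in(0,1)$. Also fix $0<\beta\le\beta_0$, where $\beta_0$ is given by Theorem 1 with $B=8b$. A *medium* is a list of at most $b$ dispersion branches $\Omega_j:J_j\to\mathbb R$ with the following properties.

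- $M_1)$ Space is oversampled: $J_j\subset[0,\beta]$.
- $M_2)$ Time is not aliased: $|\Omega_j|\le1/2$.
- $M_3)$ Waves propagate: $|\Omega_j(r)-\Omega_j(r')|\ge v|r-r'|$ for $r,r'\in J_j$.

No smoothness is assumed, and branches may cross. The *wavefields* of the medium are the matrices
$$U(x,t)=\operatorname{Re}\sum_j\ \sum_{|\xi|/n\in J_j}a_{j,\xi}\,\psi_\xi(x)\,e\big(\Omega_j(|\xi|/n)\,t\big),\qquad a_{j,\xi}\in\mathbb C.$$
Let $\mathcal W$ be the set of all wavefields of all media, and let $\mathcal D=\{U-U':U,U'\in\mathcal W\}$.

Our example is the *thin plate*. It has the single flexural branch $\Omega(r)=vr^2/\beta$ on $[\beta/2,\beta]$.

The difficulty of demixing is governed by how closely two wavefields can agree away from the defects. We therefore define the *noise amplification*
$$\kappa(s)=\sup\left\{\frac{\|Z\|}{\|Z_{E^c}\|}:\ 0\ne Z\in\mathcal D,\ |E|\le s\right\}.$$
Throughout, we write
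$$\Psi=\frac{s^2}{T^3}+\frac{s^2}{NT},\qquad \Phi=\min\{\sqrt s,\Psi\}.$$

### B. Main Results

All results in this subsection assume the model above.

**Theorem 2.** *For all $T\ge1$ and $1\le s\le(1-\epsilon)N$,*
$$c\,e^{c\Phi}\le\kappa(s)\le e^{C(1+\Phi)}.$$
*The lower bound is attained by a wavefield of the thin plate.*

In this range of $s$, the amplification is therefore bounded exactly when $s\lesssim\min\{T^{3/2},\sqrt{NT}\}$.

The exponent has a physical meaning. During the record a wave travels a distance of order $T$. The extremal defect set is a strip of length about $\min\{T,n\}$ along its path, and $\Psi$ is comparable to the squared width of that strip divided by $T$. At a fixed wavelength, this is the Fresnel number of the strip.

We call $A$ an *$(s,\alpha)$ defect matrix* if it has at most $s$ nonzero rows, each of norm at least $\alpha$. Its *support* is the set of these rows.

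**Theorem 3.** *Let $1\le s\le(1-\epsilon)N/2$, and put*
$$R=e^{C(1+\Phi)}\sqrt{(\sqrt N+N/T)\log(NT)}.$$

1. *Suppose $\alpha\ge\sigma(R+T^{1/4}R^{1/2})$. There is an estimator, using $s$, $\sigma$ and the fixed parameters but not the medium, with the following property. For every $U\in\mathcal W$ and every $(s,\alpha)$ defect matrix $A$, it recovers the support of $A$ from (1) with probability at least $1-3/N$.*
2. *Suppose $\alpha\le c\sigma e^{c\Phi}/\sqrt s$. Then every estimator fails with probability at least $1/3$ for some thin plate wavefield and some $(s,\alpha)$ defect matrix.*

Thus the logarithm of the critical value of $\alpha/\sigma$ is $\Theta(\Phi)+O(\log(NT))$. Note that $\alpha/\sqrt T$ is the amplitude of a defect per sample.

**Corollary 2.** *Fix $\chi\in(0,1/4)$ and $a>0$. Let $N$ be large, and allow the constants to depend also on $\chi$ and $a$.*

1. *Let $N^{1/2+\chi}\le T\le N^{1-\chi}$. If $s\le c\sqrt{NT\log N}$, then amplitude $\alpha/\sqrt T=2\sigma N^{-\chi/8}$ suffices for exact localization. If $s\ge C\sqrt{NT\log N}$, then $\alpha=\sigma N^a$ does not suffice.*
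2. *Let $T\ge N$. Then $\alpha=C\sigma T^{3/8}(\log T)^{1/4}$ suffices for every $s\le(1-\epsilon)N/2$.*

Our last result is algorithmic. Suppose the medium is known, and let $P$ be the orthogonal projection onto its linear space of wavefields. Set $\vartheta=\sqrt2\,\sigma(\sqrt T+2\sqrt{\log N})$. Let $\mathcal H$ retain the rows of norm greater than $2\vartheta$, or the $s$ largest of them if there are more than $s$. Starting from $A^0=0$, iterate
$$A^{k+1}=\mathcal H\big(Y-P(Y-A^k)\big).\tag{2}$$

**Theorem 4.** *Suppose $s\le c\min\{T^{3/2},\sqrt{NT},N\}$ and $\alpha\ge5\vartheta$. Let $U$ be any wavefield of the known medium, and let $A$ be any $(s,\alpha)$ defect matrix. With probability at least $1-1/N$, the iterate $A^k$ has the same support as $A$ for all $k\ge C\log(2+\|Y\|/\sigma)$.*

In the range of Corollary 2(1), this number of defects is within a factor of order $\sqrt{\log N}$ of the limit for all methods.

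## IV. Proof of Theorem 1

### A. Overview of Approach

Fix the ring space $V$. For a unit vector $\theta$, define the *cap*
$$\Gamma(r_j,\theta)=\{\xi:\ |\xi|\le r_j,\ \xi\cdot\theta\ge r_j-2\delta\}.$$
It contains every point of ring $j$ within angle $\sqrt{\delta/r_j}$ of $\theta$. Let $f_\Gamma$ be the Fourier projection of $f$ onto $\Gamma$, and let $\|f\|_*$ be the maximum of $\|f_\Gamma\|$ over all caps.

We first show that a function which is very small outside $E$ has very little energy in every cap. We then show that a function with little energy in every cap cannot be small outside $E$.

### B. Bounding the Energy in a Cap

A *weight* is a measurable function $\varphi:\mathbb T^2\to[0,1]$ with $\int(1-\varphi)\le\rho$. Given $y_+,y_-\in\mathbb R^2$, write
$$\bar\varphi(x)=\mathbb E\,\varphi(x-t_+y_+-t_-y_-),$$
where $t_\pm$ are independent standard Cauchy variables. Then $\bar\varphi$ is also a weight.

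**Lemma 1.** *Let $f$ have spectrum in $\{|\xi|\le r\}$, and put $\ell_\pm(\xi)=r|y_\pm|-\xi\cdot y_\pm$. For $j,k\in\{0,1,2\}$, define $g$ by*
$$\hat g=\ell_+^j\ell_-^k\,e^{-2\pi(\ell_++\ell_-)}\hat f.$$
*Then $\|e^{L\bar\varphi/9}g\|\le C\|e^{L\varphi}f\|$ for every weight $\varphi$ and every $L\ge0$.*

This lemma controls caps of the outermost ring directly. Its polynomial factors then allow us to remove that ring and continue inward.

**Lemma 2.** *For all $f\in V$, all weights $\varphi$ and all $L\ge0$,*
$$\|f\|_*\le e^{CK-cL}\|e^{L\varphi}f\|.$$

### C. Functions With Little Energy in Every Cap

Small exceptional sets are handled by a moment bound.

**Lemma 3.** *If $f\in V$ and $\|f\|\le1$, then*
$$\|f\|_{L^4}^4\le C(1+\delta)\big(1+\|f\|_*\sqrt{\lambda\delta}\big).$$

For large sets, put $H=2+\lambda\delta$. We say that $(E,d,\eta)$ is *attained* if $V$ has a subspace of dimension $d\ge1$ on which
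$$p_E(g):=\|g\|_{L^2(E^c)}+H^2\|g\|_*\le\eta\|g\|.$$

**Lemma 4.** *There is a constant $C_*\ge1$ with the following property. If $(E,d,\eta)$ is attained, $|E|\le1-\epsilon/2$ and $\eta^2\le\min\{\epsilon/4,1/d\}$, then $d\le C_*|E|$.*

**Lemma 5.** *Suppose $(E,d,\eta)$ is attained with $0<\eta\le1$, and let $E'$ be a translate of $E$. Then at least one of $(E\cap E',d,3\sqrt\eta)$ and $(E\cup E',d+1,3\sqrt\eta)$ is attained.*

### D. Completing the Proof of Part 1

Suppose that $\|f\|=1$ and $\|f\|_{L^2(E^c)}\le e^{-C_1K}$. We derive a contradiction when $C_1$ is large. Apply Lemma 2 with $\varphi=\mathbf 1_{E^c}$ and $L=C_1K$. This gives $\|f\|_*\le e^{-C_2K}$, where $C_2\to\infty$ as $C_1\to\infty$. We will also use $X(1+\delta)\le K^2$.

First suppose that $\rho(1+\delta)\le c_0$, for a small constant $c_0$. By Hölder's inequality and Lemma 3,
$$\tfrac14\le\|f\|_{L^2(E)}^4\le\rho\|f\|_{L^4}^4\le Cc_0+CK^2e^{-C_2K}.$$
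This is false when $c_0$ is small and $C_2$ is large.

Otherwise $\sqrt{\lambda\delta}=X/\rho\le K^2/c_0$. Hence $(E,1,\eta_0)$ is attained, where $\eta_0$ can be made arbitrarily small by increasing $C_1$, uniformly in the other parameters.

Put $\mu=\epsilon/(2C_*)$. We construct a sequence of attained triples $(E,d,\eta)$, all satisfying
$$|E|\le1-\epsilon+(d-1)\mu,\qquad d\le C_*+1.\tag{3}$$
Consider such a triple with $\eta^2\le\min\{\epsilon/4,1/(C_*+1)\}$. By (3), $|E|\le1-\epsilon/2$. Lemma 4 then gives $d\le C_*$ and $|E|\ge1/C_*$.

The continuous function $y\mapsto|E\setminus(E+y)|$ vanishes at zero and has mean $|E|(1-|E|)\ge\mu$. It therefore takes the value $\mu$. Apply Lemma 5 to the corresponding translate. Either $|E|$ decreases by $\mu$, or $|E|$ increases by $\mu$ and $d$ increases by one. Both outcomes preserve (3).

There can be at most $C_*$ steps of the second kind, and hence at most $C_*+1/\mu$ steps of the first kind. However, each step replaces $\eta$ by $3\sqrt\eta$. If $\eta_0$ is a sufficiently small constant, the construction continues for more than $2C_*+1/\mu$ steps. This is a contradiction. ∎

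### E. Passing to Samples

Let $q\ge1$ be an integer, put $m=\lceil4q/\epsilon\rceil$, and assume for now that $m\le M$. Partition the torus into rectangular boxes whose sides have between $m$ and $2m$ pixels. Call a box *good* if at least a fraction $\epsilon/2$ of its grid points lie outside $S$. The union $E$ of the other boxes satisfies
$$|E|\le\frac{\rho}{1-\epsilon/2}\le\min\{2\rho,1-\epsilon/2\}.$$

A good box $Q$ has at least $q$ rows that each contain at least $q$ points outside $S$. In pixel units, Lagrange interpolation at $q$ such points has Lebesgue constant at most $(4m)^{q-1}/(q-1)!$. Its remainder is at most $(2m)^q/q!$ times the supremum of the $q$-th derivative. Interpolating along these rows and then across them gives
$$\sup_Q|f|\le\Lambda^q\Big(\max_{(Q\cap\mathcal G_M)\setminus S}|f|+\sum_{i=1,2}\sup_Q|M^{-q}\partial_i^qf|\Big),$$
where $\Lambda$ depends only on $\epsilon$.

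For a polynomial $g$ of degree at most $M$, the Sobolev inequality on each pixel and Parseval's identity give $M^{-2}\sum_{\text{pixels}}\sup|g|^2\le C\|g\|^2$. Also, $\|M^{-q}\partial_i^qf\|\le(2\pi\beta_0)^q\|f\|$. Summing squares over the good boxes and enlarging $\Lambda$, we obtain
$$\|f\|_{L^2(E^c)}\le\Lambda^q\|f\|_{\mathcal G_M\setminus S}+(\Lambda\beta_0)^q\|f\|.$$

Part 1 gives $\|f\|\le e^{C'K}\|f\|_{L^2(E^c)}$. Choose $\beta_0\le1/(e\Lambda)$ and $q=\lceil C'K\rceil+1$. The last term above can then be absorbed, which proves Part 2. Finally, $K\le3\lambda\le3\beta_0M$, so the assumption $m\le M$ holds when $\beta_0$ is small enough. ∎

## V. Proofs of the Remaining Results

### A. From Frames to Rings

Set $M=2n$ and $\lambda=\beta n$. Each $Z\in\mathcal D$ has the form
$$Z(x,t)=u\big((x+(\tfrac12,\tfrac12))/M,\ t\big).$$
Here $u(\cdot,t)$ is defined for all $t\in\mathbb Z$, is even in both variables, and has spectrum in $\{|\xi|\le\lambda\}$. Write $\|u\|_T^2=\sum_{t=0}^{T-1}\|u(\cdot,t)\|^2$.

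A set $E$ of at most $s$ pixels, together with its mirror images, gives a set $S\subset\mathcal G_M$ of density at most $\rho=s/N$. We have
$$\|Z\|^2=N\|u\|_T^2,\qquad\|Z_{E^c}\|^2=N\sum_{t=0}^{T-1}\|u(\cdot,t)\|_{\mathcal G_M\setminus S}^2.$$

Let $t_0=(T-1)/2$ and $\operatorname{sinc}y=(\sin y)/y$. For an integer $m$, define
$$w(t)=\operatorname{sinc}^m\frac{4(t-t_0)}T,\qquad f_\omega=\sum_{t\in\mathbb Z}w(t)u(\cdot,t)e(-\omega t).$$
Parseval's identity gives
$$\int_0^1|f_\omega(y)|^2d\omega=\sum_{t\in\mathbb Z}w(t)^2|u(y,t)|^2.\tag{4}$$

**Lemma 6.** *There is a constant $m_0\ge4$ such that the following hold whenever $m\ge m_0$ and $T\ge8b\sqrt m$. Each $f_\omega$ belongs to an $(8b,\lambda,\delta)$ ring space with $\delta=\min\{\lambda,2mn/(vT)\}$. Moreover,*
$$\sum_{t\in\mathbb Z}w(t)^2\|u(\cdot,t)\|^2\ge cm^{-C}\|u\|_T^2,\qquad\sum_{t\notin[0,T-1]}w(t)^2\|u(\cdot,t)\|^2\le C4^{-m}\|u\|_T^2.$$

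### B. Proof of Theorem 2

First apply Theorem 1(2) to each frame, with $\delta=\lambda$. Then $K\le1+2\sqrt s$, so $\kappa(s)\le e^{C(1+\sqrt s)}$.

It remains to consider $\Psi\le\sqrt s$. In this case $\Psi\le\sqrt s\le T$. Take $m=\lceil C_3(1+\Psi)\rceil$ for a large constant $C_3$. If $T<8b\sqrt m$, then $T$ and $s$ are bounded by constants, and the first bound suffices.

Otherwise Lemma 6 applies. For its ring spaces,
$$X\le\frac{C\sqrt m\,s}{\sqrt{NT}},\qquad X\delta\le\frac{Cm^{3/2}s}{T^{3/2}}.$$
Hence $K\le1+C(m\Psi)^{1/2}+Cm^{3/4}\Psi^{1/4}$. If $C_3$ is large, the factor $e^{CK}$ in Theorem 1 is at most $e^{m/10}$.

Apply Theorem 1(2) to every $f_\omega$, and integrate the squares using (4). Since $|w|\le1$, Lemma 6 gives
$$cm^{-C}\|Z\|\le e^{m/10}\big(\|Z_{E^c}\|+C2^{-m}\|Z\|\big).$$
For large $C_3$ the last term is absorbed, and $\|Z\|\le e^{Cm}\|Z_{E^c}\|$. This proves the upper bound. The lower bound is the next lemma. ∎

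**Lemma 7.** *For $1\le s\le N$, there are a nonzero thin plate wavefield $U$ and a set $E$ with $|E|\le s$ such that $\|U_{E^c}\|\le Ce^{-c\Phi}\|U\|$.*

### C. Two Concentration Bounds

For every $Z\in\mathcal D$, every pixel $x$ and every set $E$ with $|E|\le s$, we claim that
$$\|Z_x\|^2\le C\,\frac{\sqrt N+N/T}{N}\,\|Z\|^2,\tag{5}$$
$$\|Z_E\|^4\le C\Big(\frac sN+\frac s{\sqrt{NT}}+\frac s{T^{3/2}}\Big)\|Z\|^4.\tag{6}$$

Both are trivial for bounded $T$. Otherwise use Lemma 6 with $m=m_0$. Then $w\ge c$ throughout the record, $\delta\le Cn/T$, and $\int_0^1\|f_\omega\|^2d\omega\le C\|Z\|^2/N$.

The spectrum of $f_\omega$ has at most $C\lambda(1+\delta)$ points. The Cauchy–Schwarz inequality and (4) therefore give (5).

Since $4\lambda<M$, the grid average of $|f_\omega|^4$ equals its integral. Lemma 3 therefore gives
$$\|f_\omega\|_S^4\le C\rho(1+\delta)(1+\sqrt{\lambda\delta})\|f_\omega\|^4.$$
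Taking square roots and integrating in $\omega$ proves (6).

### D. Proof of Theorem 3 and Corollary 2

**Lemma 8.** *Let $\theta_0=C\sigma\sqrt{N\log(NT)}$. With probability at least $1-2/N$, we have $|\langle W,Z_{F^c}\rangle|\le\theta_0\|Z\|$ for all $Z\in\mathcal D$ and all pixel sets $F$.*

For Part 1, let $E$ be the support of $A$. Choose any $\hat U\in\mathcal W$ and any set $\hat E$ with $|\hat E|\le s$ such that
$$|\langle Y-\hat U,Z_{F^c}\rangle|\le\theta_0\|Z\|\qquad\text{for all }F\supset\hat E\text{ and }Z\in\mathcal D.$$
On the event of Lemma 8, the pair $(U,E)$ is feasible.

Taking $F=E\cup\hat E$ and $Z=U-\hat U$ gives $\|Z_{F^c}\|^2\le2\theta_0\|Z\|$. Hence $\|Z\|\le2\theta_0\kappa(2s)^2$. Doubling $s$ multiplies $\Phi$ by at most four. Theorem 2 and (5) thus give $\max_x\|Z_x\|\le\sigma R/10$, provided the constant in $R$ is large.

By Gaussian concentration, with probability at least $1-1/N$, every $\|A_x+W_x\|$ is within $C\sigma\sqrt{\log N}\le\sigma R/10$ of $(\|A_x\|^2+\sigma^2T)^{1/2}$. Declare $x$ defective when
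$$\|Y_x-\hat U_x\|>\sigma(\sqrt T+R/5).$$
No healthy pixel is declared. Every defective pixel is declared, because $\alpha^2/\sigma^2+T>(\sqrt T+2R/5)^2$.

For Part 2, we use the following fact. Two Gaussian observations whose means differ by at most $\sigma/2$ have total variation distance at most $1/4$. If their defect supports differ, every estimator fails with probability at least $3/8$ on one of them.

When $\Phi$ is bounded, compare no defect with one defect of strength $\alpha$. Otherwise take $U$ and $E$ from Lemma 7, so that $\|U_{E^c}\|\le\|U\|/2$. Scale $U$ so that its largest row in $E$, say row $x_0$, has norm $\alpha$. Then $\|U\|\le2\alpha\sqrt s$.

Let $A'$ have rows of norm $2\alpha$ on $E\setminus\{x_0\}$ and vanish elsewhere. Put $A=A'+U_E$. Both are $(s,\alpha)$ defect matrices, and their supports differ. The means $0+A$ and $U+A'$ differ in norm by
$$\|U_{E^c}\|\le C\alpha\sqrt s\,e^{-c\Phi}\le\sigma/2.$$
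This proves Theorem 3. ∎

In Corollary 2(1), we have $\Psi\asymp s^2/(NT)$ and $N/T\le\sqrt N$. If $s\le c\sqrt{NT\log N}$, then
$$R\le N^{1/4+\chi/4}\le\sqrt T\,N^{-\chi/4},$$
and Theorem 3(1) applies. If $s=\lceil C\sqrt{NT\log N}\rceil$, then $\Phi\ge C^2\log N$, and Theorem 3(2) applies. Larger values of $s$ only enlarge the class of defect matrices. In Corollary 2(2), we have $\Phi\le2$ and $R\le CT^{1/4}\sqrt{\log T}$. ∎

### E. Proof of Theorem 4

Let $E$ be the support of $A$, let $Q=I-P$, and let $\Pi_F$ denote restriction to the rows in $F$. By (6), the operator norm of $\Pi_FP\Pi_{F'}$ is at most $1/10$ whenever $|F|,|F'|\le2s$.

Let $\tilde A$ minimize $\|Q(Y-\tilde A)\|$ among matrices supported on $E$. The error $\tilde A-A$ is supported on $E$ and is centered Gaussian with covariance at most $2\sigma^2I$. The residual $G=Q(Y-\tilde A)$ is an orthogonal projection of $W$ and vanishes on $E$. With probability at least $1-1/N$, all rows of both matrices have norm at most $\vartheta$. On this event, $\|\tilde A_x\|\ge4\vartheta$ for $x\in E$.

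The argument of $\mathcal H$ in (2) equals $\tilde A+G+D$, where $D=P(A^k-\tilde A)$. Let $E'$ be the support of $A^{k+1}$. We bound the rows of $A^{k+1}-\tilde A$ in four cases.

- If $x\in E\cap E'$, the row has norm $\|D_x\|$.
- If $x\in E'\setminus E$, then $\|D_x\|\ge\vartheta\ge\|G_x\|$. The row has norm at most $2\|D_x\|$.
- If $x\in E\setminus E'$ failed the threshold, then $\|\tilde A_x\|\le2\|D_x\|$.
- If $x\in E\setminus E'$ passed the threshold, then $|E'|=s$. Such rows can be matched to distinct rows $x'\in E'\setminus E$, and $\|\tilde A_x\|\le\|D_x\|+2\|D_{x'}\|$.

Summing squares gives
$$\|A^{k+1}-\tilde A\|\le3\|D_{E\cup E'}\|\le0.3\,\|A^k-\tilde A\|.$$
The initial error is $\|\tilde A\|\le2\|Y\|$. Once the error is below $2\vartheta$, the support is exactly $E$. ∎

### F. Proof of Corollary 1

By density, we may take $u_0$ to be a trigonometric polynomial. Use the window $w(t)=\operatorname{sinc}^m(4(t-\tau/2)/\tau)$ on $\mathbb R$.

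At each temporal frequency, the Fourier transform of $w(t)e^{it\Delta}u_0$ has spatial spectrum on which $|\xi|^2$ varies by at most $Cm/\tau$. This spectrum lies in one ring with $\delta\le\lambda$ and $\lambda\delta\le Cm/\tau$. Hence $K\le C\sqrt{m/\tau}$.

The $L^2$ norm of $w$ is at least $c\sqrt\tau\,m^{-1/4}$, and its norm outside $[0,\tau]$ is at most $C\sqrt\tau\,2^{-m}$. Theorem 1(1) and Plancherel's identity give
$$c\sqrt\tau\,m^{-1/4}\|u_0\|\le e^{C\sqrt{m/\tau}}\Big(\|e^{it\Delta}u_0\|_{L^2([0,\tau]\times O)}+C\sqrt\tau\,2^{-m}\|u_0\|\Big).$$
Take $m=\lceil C'/\tau\rceil$ with $C'$ large, and absorb the last term. ∎

## VI. Discussion and Conclusions

We have shown that propagation alone separates a wavefield from static defects, at a worst-case cost that is exponential in $\Phi$. Up to constants in the exponent, an unknown medium is no harder than a known thin plate. These results complement those of [1]. That work does not require the smooth component to be a wave, and its random model permits more defects when the record is short.

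Several limitations remain. We have not optimized the constants, including the oversampling factor. The two bounds in Theorem 3 differ by polynomial factors and by constants in the exponent. We do not give an efficient estimator for an unknown medium, or beyond the range of Theorem 4. Finally, model (1) treats defect signatures as additive and local, as in [1]. Damping, anisotropy and scattered fields outside $\mathcal W$ are not covered.

## VII. Appendix

### A. Proof of Lemma 1

Since $\ell_\pm\ge0$ on the spectrum of $f$, the function
$$F_x(z_+,z_-)=\sum_\xi\hat f(\xi)\,e(\xi\cdot x+\ell_+z_++\ell_-z_-)$$
is bounded and holomorphic on the product of two upper half-planes. At real arguments $t_\pm$, its modulus is $|f(x-t_+y_+-t_-y_-)|$. Thus $\log|F_x|$ is at most the iterated Poisson integral of the logarithm of these boundary values.

The Poisson measure at $i$ is the standard Cauchy law. If $|z-i|\le1/2$, Harnack's inequality shows that the Poisson measure at $z$ lies between $1/3$ and $3$ times that law. Write $\log|f|=\log|e^{L\varphi}f|-L\varphi$, and apply Jensen's inequality to the first term. For $|z_\pm-i|\le1/2$, this gives
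$$|F_x(z_+,z_-)|\le9e^{-L\bar\varphi(x)/9}\ \mathbb E\,|e^{L\varphi}f|(x-t_+y_+-t_-y_-).$$
Now $g(x)=(2\pi i)^{-j-k}\partial_+^j\partial_-^kF_x(i,i)$. Cauchy's estimate and Minkowski's inequality complete the proof. ∎

### B. Proof of Lemma 2

Normalize so that $\|e^{L\varphi}f\|=1$, and let $r=r_1$ be the largest radius. Fix $\theta$ and take $y_\pm=a\theta\pm w\theta^\perp$ with $a,w>0$. With $p=r-\xi\cdot\theta$ and $q=\xi\cdot\theta^\perp$, we have
$$\ell_\pm=\mu+ap\mp wq,\qquad0\le\mu:=r\big(\sqrt{a^2+w^2}-a\big)\le\frac{rw^2}{2a}.\tag{7}$$

*Step 1: the region $p\le4\delta$.* The law of $t_+y_++t_-y_-$ on $\mathbb T^2$ has Fourier coefficients
$$\exp\big(-4\pi\max\{a|k\cdot\theta|,\ w|k\cdot\theta^\perp|\}\big),\qquad k\in\mathbb Z^2.$$
For $j\ge1$, the maximum is at most $j$ at no more than $Cj^2(1+1/a)(1+1/w)$ lattice points. Summing the coefficients shows that this law has a density bounded by
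$$\frac{C_0}{\min\{1,a\}\min\{1,w\}},$$
with $C_0$ absolute. If $a,w\ge1$, the density is also at least $1-\sum_{k\ne0}e^{-2\sqrt2\pi|k|}\ge1/2$.

Now choose
$$\rho'=\min\{1,2C_0\rho\},\quad z=\rho'\sqrt{\lambda/\delta},\quad a=\max\{z,\sqrt z\},\quad w=\frac{\rho'}{\min\{1,a\}}.$$
Since $z\ge\rho'$, we have $w\le1$. Substitution gives $\lambda w^2/a=a\delta\le CK$.

If $\rho'<1$, the upper bound on the density gives $\bar\varphi\ge1/2$ everywhere. If $\rho'=1$, then $a\ge w=1$, and the lower bound gives $\bar\varphi\ge\epsilon/2$ everywhere.

By (7), $e^{-2\pi(\ell_++\ell_-)}\ge e^{-CK}$ when $p\le4\delta$. Lemma 1 with $j=k=0$ therefore yields
$$\|f_{\{p\le4\delta\}}\|\le e^{CK-c_1L},\qquad c_1=\epsilon/18.\tag{8}$$
This bounds every cap $\Gamma(r_j,\theta)$ with $r-r_j\le2\delta$. In particular, it proves the lemma for $B=1$.

*Step 2: induction on $B$.* Suppose that $d=r-r_j>2\delta$. This time choose $a=1/d$ and $w=(rd)^{-1/2}$, so that $\mu\le1/2$. By (7), the expression
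$$\frac{r^2-|\xi|^2}{rd}=2ap-\frac dr(ap)^2-(wq)^2$$
is a quadratic polynomial in $\ell_\pm$ with bounded coefficients. Define $g$ by
$$\hat g(\xi)=\frac{r^2-|\xi|^2}{rd}\,e^{-4\pi p/d}\hat f(\xi).$$
Lemma 1 gives $\|e^{L\bar\varphi/9}g\|\le C$, where $\bar\varphi$ now refers to the new vectors $y_\pm$.

On $\Gamma(r_j,\theta)$ we have $r^2-|\xi|^2\ge rd$ and $p\le2d$. The multiplier is therefore at least $e^{-8\pi}$ there.

Let $g_1$ be the projection of $g$ onto the outer ring. On that ring the multiplier is at most $(2\delta/d)e^{-4\pi p/d}$. A point of that ring at angle $\gamma\in[0,\pi]$ from $\theta$ has $p\ge cr\gamma^2$. For $k\ge1$, the points with $p\le kd$ are thus covered by $C\sqrt{kd/\delta}$ outer caps. By (8),
$$\|g_1\|^2\le C(\delta/d)^2\sum_{k\ge1}e^{-8\pi(k-1)}\sqrt{kd/\delta}\ e^{CK-2c_1L}\le e^{CK-2c_1L}.$$

It follows that $\|e^{c_1L\bar\varphi}(g-g_1)\|\le e^{CK}$. The function $g-g_1$ has spectrum in the other $B-1$ rings, and its coefficients agree with those of $g$ on $\Gamma(r_j,\theta)$. Applying the induction hypothesis with weight $\bar\varphi$ and parameter $c_1L$ gives $\|f_{\Gamma(r_j,\theta)}\|\le e^{CK-cL}$. ∎

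### C. Proof of Lemma 3

Put $\zeta=\|f\|_*$, and assume $\zeta>0$. By the triangle inequality, it suffices to treat a piece of $f$ whose spectrum lies in one quadrant of one ring. Let $r$ be the radius of that ring, and put $h=r\delta$.

If $r\le4\delta$, the spectrum has at most $C(1+\delta)^2$ points and is covered by $O(1)$ caps. Then $\|f\|_{L^4}^4\le C(1+\delta)^2\zeta^4$. This suffices because $\zeta\le1$ and $\delta\le\sqrt{\lambda\delta}$.

Now let $r>4\delta$. Let $\nu(k)$ count the representations $k=\xi+\xi'$ by points of the spectrum. For any such representation, $|k|\ge r$, and $z=\xi-\xi'$ satisfies
$$|z\cdot k|\le2h,\qquad|z|^2=2|\xi|^2+2|\xi'|^2-|k|^2.$$
The component of $z$ along $k$ therefore has size at most $2\delta$. Both $|z|^2$ and the square of the other component lie in an interval of length $9h$ determined by $k$. Counting lattice points in the two resulting rectangles gives
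$$\nu(\xi+\xi')\le C(1+\delta)\Big(1+\frac h{\sqrt h+|\xi-\xi'|}\Big).$$

By the Cauchy–Schwarz inequality,
$$\|f\|_{L^4}^4\le\sum_{\xi,\xi'}\nu(\xi+\xi')|\hat f(\xi)|^2|\hat f(\xi')|^2.$$
For pairs with $|\xi-\xi'|>\sqrt h/\zeta$, the fraction above is at most $\zeta\sqrt h$. For the other pairs it is at most $\sqrt h$. For fixed $\xi$, those other points $\xi'$ lie in at most $C/\zeta$ caps, so they carry energy at most $C\zeta$. Adding the two contributions proves the lemma. ∎

### D. Proof of Lemma 4

Let $g_1,\dots,g_d$ be an orthonormal basis of the subspace. Put
$$G=\sum_i|g_i|^2-d,\qquad\gamma(\xi,\xi')=\sum_i\hat g_i(\xi)\overline{\hat g_i(\xi')}.$$
Then $\sum|\gamma|^2=d$ and $\hat G(0)=0$. For $k\ne0$, we have $\hat G(k)=\sum_{\xi-\xi'=k}\gamma(\xi,\xi')$.

Write $\wedge$ for the planar determinant. Call a pair of nonzero frequencies *aligned* if $|\xi\wedge\xi'|\le9\delta|\xi||\xi'|$. We claim that each $k\ne0$ is the difference of at most $2B^2+2$ pairs that are not aligned.

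At most two of these pairs contain the zero frequency. Consider two of the others, $(\xi,\xi')$ and $(\xi+z,\xi'+z)$. Suppose that they use the same ordered pair of rings and that their determinants have the same sign. Their existence forces $\delta<1/9$. With $P=2\xi+z$ and $P'=2\xi'+z$, we have
$$|P|\le3|\xi|,\quad|P'|\le3|\xi'|,\quad|z\cdot P|\le3\delta|\xi|,\quad|z\cdot P'|\le3\delta|\xi'|.$$
Also, $P\wedge P'$ is twice the sum of the two determinants. Hence
$$|z|\,|P\wedge P'|=|(z\cdot P)P'-(z\cdot P')P|\le18\delta|\xi||\xi'|<|P\wedge P'|.$$
Since $z\in\mathbb Z^2$, we get $z=0$, which proves the claim.

We turn to aligned pairs. In each ring, the integer $|\xi|^2$ takes at most $2H$ values. Two circles with distinct centers meet in at most two points, so each $k\ne0$ has at most $CH^2$ representations in total. The frequencies aligned with a given $\xi$ lie in at most $CH$ caps. Since $\|g_i\|_*\le\eta H^{-2}$,
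$$\sum_{\text{aligned}}|\gamma|^2\le d\sum_i\sum_{\text{aligned}}|\hat g_i(\xi)|^2|\hat g_i(\xi')|^2\le Cd^2\eta^2H^{-3}.$$

Applying the Cauchy–Schwarz inequality to each class of pairs gives $\|G\|^2\le C(d+d^2\eta^2)\le Cd$. On the other hand,
$$\int_EG=-\int_{E^c}G\ge d(|E^c|-\eta^2)\ge d\epsilon/4.$$
Thus $d\epsilon/4\le(Cd|E|)^{1/2}$, as required. ∎

### E. Proof of Lemma 5

Let $V_0$ be the given subspace, and let $V_0'$ be its corresponding translate. The norm $\|\cdot\|_*$ is translation invariant, so $p_{E'}\le\eta\|\cdot\|$ on $V_0'$.

Suppose every unit vector $g'\in V_0'$ is within $\sqrt\eta$ of its projection onto $V_0$. Then $\|g'\|_{L^2(E^c)}\le\eta+\sqrt\eta$. Consequently $p_{E\cap E'}(g')\le2\eta+\sqrt\eta\le3\sqrt\eta$.

Otherwise, choose a unit vector $g'\in V_0'$ at distance greater than $\sqrt\eta$ from $V_0$. Any unit vector $g+ag'$ with $g\in V_0$ has $|a|\le\eta^{-1/2}$ and $\|g\|\le1+\eta^{-1/2}$. Therefore $p_{E\cup E'}(g+ag')\le3\sqrt\eta$. ∎

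### F. Proof of Lemma 6

The Fourier transform of $w$ is supported in $[-m/T,m/T]$. By Poisson summation, $\hat f_\omega(\xi)$ vanishes unless one of the at most $4b$ signed branches of the two media, evaluated at $|\xi|/n$, is within $m/T$ of $\omega$ modulo one. By $M_2$ and $M_3$, each signed branch confines $|\xi|$ to two intervals of length $2mn/(vT)$. This proves the first assertion.

Each sequence $\phi(t)=\hat u(\xi,t)$ is a sum of $4b$ exponentials $e(\omega_jt)$, some possibly with zero coefficient. For every integer $d\ge1$, it is annihilated by $\prod_j(\tau_d-e(\omega_jd))$, where $\tau_d$ is the shift by $d$. The first and last coefficients of this recurrence have modulus one, and the moduli of all its coefficients sum to at most $2^{4b}$.

Let $I_h=\{t\in\mathbb Z:|t-t_0|\le h\}$. For $h\ge8b$, take $d=\lfloor h/(4b)\rfloor\ge h/(8b)$. The recurrence gives $\|\phi\|_{\ell_2(I_{h+d})}\le C\|\phi\|_{\ell_2(I_h)}$. Iterating and summing over $\xi$, we obtain the Turán-type inequality
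$$\sum_{t\in I_{h'}}\|u(\cdot,t)\|^2\le C(h'/h)^C\sum_{t\in I_h}\|u(\cdot,t)\|^2,\qquad h'\ge h\ge8b.\tag{9}$$

The record is $I_{T/2}$. On $I_{T/\sqrt m}$ we have $w\ge c$, so (9) gives the lower bound. For $k\ge0$, we have $|w|\le2^{-(k+1)m}$ on $I_{2^kT}\setminus I_{2^{k-1}T}$. Summing over $k$ and using (9) gives the tail bound when $m_0$ is large. ∎

### G. Proof of Lemma 7

We construct a Gaussian beam. Put $L=c_2\Phi$ for a small constant $c_2$. We may assume $L\ge1$, since otherwise the claim is trivial.

The thin plate has temporal frequencies $g|\xi|^2$, where $g=v/(\beta N)$. Set
$$a=\max\{2gT,\ L/\lambda^2\},\qquad k=\lceil3\lambda/4\rceil,$$
$$G(y,t)=\sum_{|j|\le\lambda/10}e^{-\pi aj^2}e(jy+gj^2t).$$
The inequalities $1\le c_2\Psi$ and $L\le c_2n$ ensure that $a\le1$ when $c_2$ is small. Also $a\lambda^2\ge L\ge1$, so the $L^2$ norm of $G(\cdot,t)$ is at least $ca^{-1/4}$.

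For $0\le t<T$, we have $\operatorname{Re}\,(a-2igt)^{-1}\ge1/(2a)$. By Poisson summation, the untruncated series has modulus at most
$$a^{-1/2}\sum_{l\in\mathbb Z}e^{-\pi(y-l)^2/(2a)}.$$

Consider any translate of the grid of spacing $1/M$, with its normalized counting norm. The omitted terms have norm at most $Ca^{-1/4}e^{-ca\lambda^2}$ on this grid. To see this, split them into blocks of $M$ consecutive frequencies and apply Parseval's identity to each block. Since $1/M\le\sqrt a$, the sampled Gaussian tails can be compared with integrals. Hence the norm of $G(\cdot,t)$ over the grid points with $\operatorname{dist}(y,\mathbb Z)>\sqrt{aL}$ is at most $Ce^{-cL}$ times its full norm.

Now define
$$u(y,t)=e(ky_1+gk^2t)\,G(y_1+2gkt,t)\,G(y_2,t).$$
Its spatial frequencies satisfy $\lambda/2\le|\xi|\le\lambda$, and each has temporal frequency $g|\xi|^2$. The sum $u(y_1,y_2,t)+u(-y_1,y_2,t)$ is a cosine series, and its two terms have disjoint spectra. After sampling, its real and imaginary parts are thin plate wavefields.

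By the preceding estimate, at least one of these wavefields is nonzero and satisfies $\|U_{E^c}\|\le Ce^{-cL}\|U\|$. Here $E$ consists of the pixels whose centers satisfy
$$y_1\le2gkT+\sqrt{aL},\qquad y_2\le\sqrt{aL}.$$
It remains to count them. We have
$$|E|\le C\min\{n,T+L\}\,(\sqrt{TL}+L).$$
If $L\le T$, this is at most $C\min\{n,T\}\sqrt{c_2T\Psi}\le C\sqrt{c_2}\,s$. If $L>T$, it is at most $CL^2\le Cc_2^2s$. In both cases $|E|\le s$ for small $c_2$. ∎

### H. Proof of Lemma 8

Expand a unit-norm $Z\in\mathcal D$ in the orthonormal DCT basis. Each of its $N$ coefficient sequences is determined by $4b$ frequencies and by its first $\min\{4b,T\}$ values, which have modulus at most one.

The companion matrix of the corresponding recurrence has bounded entries and eigenvalues of modulus one. By Schur triangularization, its powers up to $T$ have norm at most $CT^{4b}$. Telescoping the difference of two such powers shows that the sequence depends on its parameters with Lipschitz constant at most $(2T)^C$.

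The unit-norm elements of $\mathcal D$ therefore have a $(NT)^{-1}$-net of cardinality at most $(NT)^{CN}$, whose members have norm at most two. A Gaussian union bound over this net and the $2^N$ sets $F$ bounds all the corresponding inner products by $\theta_0/2$, with probability at least $1-1/N$.

By Markov's inequality, $\|W\|\le\sigma NT$ with probability at least $1-1/N$. Passing from the net to an arbitrary unit-norm $Z$ then costs at most $\sigma\le\theta_0/2$. The general case follows by scaling. ∎
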